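# Sharp Degree Thresholds for a Modified Dai–Liao Conjugate Gradient Method on Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

Lu, Li, and Pham proposed an untruncated Dai–Liao conjugate gradient method and analyzed it for nonconvex functions under the hypothesis that its adaptive parameter stays bounded. We determine how far this hypothesis can be dropped for polynomials with a bounded level set. There are three main results: (i) Under their Wolfe-type line search, with safeguard constant $1/4<\theta\le5$, the gradients satisfy $\liminf\|g_k\|=0$ whenever the degree is less than six. (ii) For all admissible constants, the method can fail on a coercive polynomial of degree six in three variables, with steps that meet any prescribed strong Wolfe curvature tolerance. (iii) With exact line searches, where the method reduces to the Polak–Ribière–Polyak method, the threshold is eight: $\liminf\|g_k\|=0$ for every smaller degree, but this can fail in degree eight even when each step is the unique global minimizer on its ray.

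## 1. Introduction

The subject of this paper is the problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $f$ is a polynomial that need not be convex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{2}$$

with $\alpha_k>0$. The Dai–Liao (DL) choice [1] is

$$\beta_k=\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{d_k^Ty_k}.\tag{3}$$

If $g_{k+1}^Ts_k=0$ for all $k$, then $t_k$ has no effect, and (3) gives the Hestenes–Stiefel (HS) [2] and Polak–Ribière–Polyak (PRP) [3, 4] methods. The choice $t_k=\theta\|y_k\|^2/s_k^Ty_k$ gives the Hager–Zhang formula [5] for $\theta=2$ and the Dai–Kou formula [6] for $\theta=1$.

The standard nonconvex convergence theorems for these methods truncate $\beta_k$ from below [1, 5–7] or assume that $s_k\to0$ [8]. Lu, Li, and Pham [9] avoid truncation. They compute $t_k$ from gradients and function values, use the line search of Yuan, Wei, and Lu [10], and state that $\liminf\|g_k\|=0$ for nonconvex $f$. Besides a bounded level set and a Lipschitz gradient, they assume

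$$t_k\le H\quad\text{for all }k.\tag{4}$$

This is a condition on the run, so it is natural to ask for which objectives it is needed.

Some restriction is unavoidable. Powell [11] showed that PRP with exact steps can cycle. His planar example has eight cyclic points, and Dai [12] reduced the number to six. These two examples need a small Armijo constant. Diao [13] recently obtained smooth counterexamples for HS and BFGS with arbitrary Wolfe constants, but with unbounded iterates. For BFGS, Dai [14] gave a polynomial example that is unbounded below. Mascarenhas gave BFGS examples with global line minimization [15] and, by Whitney extension, with bounded level sets [16].

To our knowledge, no polynomial counterexample with bounded level sets was known for the CG methods above, and it was not known whether they converge on all quartics with bounded level sets. This class includes many least-squares problems with quadratic residuals. For every $n\ge3$, we find the least degree at which $\liminf\|g_k\|=0$ can fail on a bounded level set.

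| Step rule | Least degree of failure | Theorems |
|---|---|---|
| Line search of [9, 10], with $1/4<\theta\le5$ | 6 | 1 and 3 |
| The same line search, with exact steps | 8 | 2 and 4 |
| Global minimization on each ray | 8 | 2 and 4 |

We show that a failing run has long stretches that collapse onto a line, and that this line touches a level surface at several points. Three points of tangency are needed in the first row of the table and four in the other two. Our examples use Powell's idea [11] of iterates that approach a line geometrically, together with symmetry as in [12, 15]. The new ingredients are the lower bounds on the number of tangencies and a construction that attains the corresponding degrees.

Section 2 describes the method. Section 3 proves the convergence theorems, and Section 4 constructs the counterexamples.

## 2. Modified DL Conjugate Gradient Method

The method of [9] uses a safeguarded form of the secant vector of Wei, Li, and Qi [17]:

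$$y_k^*=y_k+\mu_ks_k,\qquad \mu_k=\frac{\max\{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k,\,0\}}{\|s_k\|^2}.\tag{5}$$

Matching $d_{k+1}$ with the Newton direction, with $y_k^*$ in place of $\nabla^2f(x_{k+1})s_k$, gives $d_{k+1}^Ty_k^*=-g_{k+1}^Ts_k$. The DL parameter that solves this equation is

$$\tau_k=\omega_k(1-\mu_k)+(1-\omega_k)\frac{g_{k+1}^Ty_k}{g_{k+1}^Ts_k},\qquad \omega_k=\frac{s_k^Ty_k}{s_k^Ty_k^*}\in(0,1].\tag{6}$$

When $g_{k+1}^Ts_k=0$, every finite parameter gives the same direction, and we put $\tau_k=1$. The parameter actually used is

$$t_k=\max\Big\{\tau_k,\ \theta\frac{\|y_k\|^2}{s_k^Ty_k}\Big\},\qquad\theta>\frac14.\tag{7}$$

For constants $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$, the line search of [10] requires

$$\begin{aligned}f_{k+1}&\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\{-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2/2\},\\ g_{k+1}^Td_k&\ge\sigma g_k^Td_k+\min\{-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\}.\end{aligned}\tag{8}$$

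For a descent direction, (8) implies

$$f_{k+1}\le f_k+(\delta-\delta_1)g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{9}$$

Conversely, if $0<\sigma_0\le\sigma-\delta_1$, then (8) follows from the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma_0|g_k^Td_k|.\tag{10}$$

**Algorithm 1.**

- Step 0: choose $x_0$, and put $d_0=-g_0$ and $k=0$.
- Step 1: stop if $g_k=0$.
- Step 2: choose $\alpha_k>0$ that satisfies (8) or minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$.
- Step 3: compute $x_{k+1}$ and $d_{k+1}$ from (2), (3), and (7). Increase $k$ and return to Step 1.

An infinite run is a *Wolfe run* if every step satisfies (8). These are the runs of the method of [9] with zero tolerance. An infinite run is *exact* if $g_{k+1}^Td_k=0$ for all $k$. We never assume (4).

All results below also hold with $\tau_k=0$ in (7), and with the ordinary Wolfe conditions (Armijo constant below $1/2$) in place of (8). The proofs are the same. They therefore cover the untruncated Hager–Zhang and Dai–Kou methods.

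We use the notation

$$\eta_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k},\qquad \nu_k=\beta_kd_k^Ty_k,\qquad N_k=g_{k+1}^Ty_k-\theta\eta_k\|y_k\|^2.\tag{11}$$

Depending on which term attains the maximum in (7),

$$\nu_k=N_k\quad\text{or}\quad\nu_k=\omega_k\big(g_{k+1}^Ty_k-(1-\mu_k)g_{k+1}^Ts_k\big).\tag{12}$$

The definitions and (7) also give

$$-g_k^Td_k=(1-\eta_k)d_k^Ty_k,\qquad -g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-\eta_k\nu_k,\qquad \eta_k\nu_k\le\eta_kN_k.\tag{13}$$

## 3. Convergence Analysis

**Assumption 1.** The function $f$ is a polynomial of degree at most $2q$, and the set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

**Remark 1.** Boundedness of $\Omega$ excludes odd degrees. Fix a ball containing all points within distance one of $\Omega$, and let $L$ bound both $\|\nabla f\|$ and $\|\nabla^2f\|$ on it. Then $0\le\mu_k\le L$.

In this section, put

$$c_k=1/\|d_k\|,\qquad u_k=c_kd_k,\qquad m_k=-g_k^Tu_k.$$

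The first lemma combines the Hager–Zhang descent estimate [5] with the classical Zoutendijk condition (see [7]).

**Lemma 1.** *Under Assumption 1, every infinite run satisfies*

$$-g_k^Td_k\ge\Big(1-\frac1{4\theta}\Big)\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|,\qquad -\frac{\sigma}{1-\sigma}\le\eta_k<1,$$

*and $\sum m_k^2<\infty$.*

*Proof.* If $g_k^Td_k<0$, either kind of step gives the second inequality, and (13) gives the third. Since $\eta_kN_k\le\|g_{k+1}\|^2/(4\theta)$, (13) gives the first inequality at $k+1$. All three follow by induction.

A step satisfying (9) has $L\|s_k\|\ge(1-\sigma)m_k$, so $f_k-f_{k+1}\ge(\delta-\delta_1)(1-\sigma)m_k^2/L$. For a minimizing step, comparison with $x_k+(m_k/L)u_k$ gives $f_k-f_{k+1}\ge m_k^2/(2L)$. Summation completes the proof. □

The next lemma extracts a limiting configuration from a failing run.

**Lemma 2.** *Let Assumption 1 hold, and suppose that $\liminf\|g_k\|>0$. There are a point $X$, a unit vector $u$, and numbers*

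$$z_j\in\mathbb R,\quad C_j\in(0,1],\quad M_j>0,\quad D_j\in[0,\infty],\quad\bar\eta_j<1,\quad\bar\nu_j\ne0\qquad(j\ge0)$$

*with the following properties. Put $G_j=\nabla f(X+z_ju)$, $Y_j=G_{j+1}-G_j$, and $\epsilon_j=\operatorname{sign}(z_{j+1}-z_j)$.*

*(i) $G_j\ne0$, $Y_j\ne0$, and the $z_j$ take at most $q$ distinct values.*

*(ii) $\epsilon_{j+1}=\epsilon_j\operatorname{sign}\bar\nu_j$, and*

$$M_j=(1-\bar\eta_j)C_{j+1}|\bar\nu_j|,\qquad M_{j+1}=C_{j+1}\big(\|G_{j+1}\|^2-\bar\eta_j\bar\nu_j\big).\tag{14}$$

*(iii) If $\bar\nu_j<0$, then $|\bar\nu_j|\le\theta\bar\eta_j\|Y_j\|^2-G_{j+1}^TY_j$.*

*(iv) If the $z_j$ take exactly $q$ values, and $z_i=z_j$ with $i<j$, then*

$$D_i+\dots+D_{j-1}=\sum_{i<l<j}\epsilon_lC_l(z_i-z_l)\,G_i^TG_l.\tag{15}$$

*(v) For a Wolfe run, $D_j\ge(\delta-\delta_1)M_j|z_{j+1}-z_j|$. For an exact run, $\bar\eta_j=0$, $\bar\nu_j=G_{j+1}^TY_j$, and $M_j=C_j\|G_j\|^2$.*

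*Proof.* By Lemma 1, $m_k\to0$, $c_k\to0$, and $d_k^Ty_k$ is bounded away from zero. By (12), $\nu_k$ is bounded. Hence $\beta_k$ is bounded, and so is $c_k/c_{k+1}$.

Since $c_k\to0$, infinitely many indices $k$ satisfy $c_{k+j}\le c_k$ for all $j\ge0$. By a diagonal argument, choose a subsequence of these indices along which, for every fixed $j$,

$$\frac{c_{k+j}}{c_k}\to C_j\in(0,1],\qquad\frac{f_{k+j}-f_{k+j+1}}{c_k}\to D_j\in[0,\infty],$$

and $(x,u,\eta,\nu,\beta,\omega)_{k+j}$ converges to a limit $(X_j,U_j,\bar\eta_j,\bar\nu_j,\bar\beta_j,\bar\omega_j)$. All limits below are taken along this subsequence. Put $G_j=\nabla f(X_j)$. The recurrence

$$u_{k+1}=-c_{k+1}g_{k+1}+\beta_k\frac{c_{k+1}}{c_k}u_k\tag{16}$$

gives $|\bar\beta_j|=C_j/C_{j+1}>0$ and $U_{j+1}=(\operatorname{sign}\bar\beta_j)U_j$.

It follows that $d_{k+j}^Ty_{k+j}\to\bar\nu_j/\bar\beta_j$, and this limit is positive. By (13), $m_{k+j}/c_k$ has a limit $M_j$ satisfying (14). Lemma 1 gives $M_j>0$, so $\bar\eta_j<1$.

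Also $g_{k+j+1}^Ts_{k+j}\to0$, because $g_{k+1}^Ts_k=\eta_k\|s_k\|c_kd_k^Ty_k$. By (12), $\bar\nu_j$ therefore equals either

$$\bar N_j=G_{j+1}^TY_j-\theta\bar\eta_j\|Y_j\|^2\qquad\text{or}\qquad\bar\omega_jG_{j+1}^TY_j.$$

Since $\bar\nu_j\ne0$, we have $Y_j\ne0$. Thus $X_{j+1}-X_j$ is a positive multiple of $U_j$. With $X=X_0$ and $u=U_0$, we can write $X_j=X+z_ju$ and $U_j=\epsilon_ju$. This proves (ii).

Let $\psi(z)=f(X+zu)-\lim f_k$. This polynomial is not identically zero, since $\Omega$ contains no line. We have $\psi(z_j)=0$, and $\psi'(z_j)=G_j^Tu=0$ because $m_k\to0$. This proves (i). If there are exactly $q$ values, each is a root of multiplicity two, so

$$u^T\nabla^2f(X_j)u\ne0.\tag{17}$$

For (iii), we must show that $\bar N_j\le\bar\nu_j$. If $\bar\eta_j<0$, this follows from the last relation in (13). If $\bar\eta_j\ge0$ and $\bar\nu_j\ne\bar N_j$, then $\bar\nu_j=\bar\omega_jG_{j+1}^TY_j<0$. Hence $\bar N_j\le G_{j+1}^TY_j\le\bar\nu_j$.

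For (iv), let $P$ be the orthogonal projection onto $u_{k+i}^\perp$. Induction in (16) gives

$$\frac{Pu_{k+r}}{c_k}\to-\epsilon_r\sum_{i<l\le r}\epsilon_lC_lG_l\qquad(r\ge i).$$

Put $\Delta=x_{k+j}-x_{k+i}$, so that $\Delta\to0$. Since $\|s_{k+r}\|\to\epsilon_r(z_{r+1}-z_r)$, summation yields

$$\frac{P\Delta}{c_k}\to-\sum_{i<l<j}\epsilon_lC_l(z_j-z_l)G_l.\tag{18}$$

Moreover, $u_{k+j}=\pm u_{k+i}+O(c_k)$, and $m_{k+i}$ and $m_{k+j}$ are $O(c_k)$. Hence

$$u_{k+i}^T\big(\nabla^2f(X_i)+o(1)\big)\Delta=u_{k+i}^T(g_{k+j}-g_{k+i})=O(c_k).$$

By (17) and (18), this forces $\Delta=O(c_k)$. Taylor's formula now gives $f_{k+i}-f_{k+j}=-g_{k+i}^TP\Delta+O(c_k^2)$, and (15) follows.

Finally, (v) follows by taking limits in (9), or in the exact-step identities $\eta_k=0$, $\nu_k=g_{k+1}^Ty_k$, and $g_k^Td_k=-\|g_k\|^2$. □

**Theorem 1.** *Let Assumption 1 hold with $\deg f\le4$, and let $1/4<\theta\le5$. Then every Wolfe run satisfies $\liminf\|g_k\|=0$.*

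*Proof.* Suppose not, and apply Lemma 2 with $q=2$. The $z_j$ alternate between two values at a distance $l>0$, so every $\bar\nu_j$ is negative. Put

$$Y=\|G_1-G_0\|^2,\qquad K=G_0^TG_1,\qquad p_j=\|G_j\|^2-K.$$

Then $p_j+p_{j+1}=Y$. Parts (iv) and (v) of Lemma 2 give

$$D_j+D_{j+1}=lKC_{j+1},\qquad D_j\ge(\delta-\delta_1)lM_j>0.\tag{19}$$

In particular, $K>0$, and both $D_j$ and $M_j$ are bounded.

By part (iii), $0<|\bar\nu_j|\le\theta\bar\eta_jY-p_{j+1}$. Adding two consecutive inequalities gives $\theta(\bar\eta_j+\bar\eta_{j+1})>1$, so $\theta>1/2$.

The maximum over $\eta$ of $(1-2\eta)(\theta\eta Y-p)$ is $(\theta Y-2p)^2/(8\theta Y)\ge0$. Hence (14) gives

$$M_{j+1}-M_j=C_{j+1}\big(\|G_{j+1}\|^2-(1-2\bar\eta_j)|\bar\nu_j|\big)\ge C_{j+1}e_{j+1},\tag{20}$$

where

$$e_j=\|G_j\|^2-\frac{(\theta Y-2p_j)^2}{8\theta Y}.$$

The sequence $e_j$ has period two. By the Cauchy–Schwarz inequality, $(p_1-p_0)^2\le Y\|G_0+G_1\|^2=Y(Y+4K)$. Since $1/2<\theta\le5$,

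$$e_0+e_1=Y+2K-\frac{(\theta-1)^2Y^2+(p_1-p_0)^2}{4\theta Y}\ge\frac{6\theta-\theta^2-2}{4\theta}\,Y+\Big(2-\frac1\theta\Big)K>0.$$

Define the bounded sequence $W_j=lKM_j-e_jD_j$. By (19) and (20),

$$W_{j+1}-W_j\ge(e_0+e_1)D_j>0.$$

Thus $\sum D_j<\infty$, and $D_j$, $M_j$, and $W_j$ all tend to zero. Since $W_j$ increases strictly, every $W_j$ is negative, which forces $e_j>0$ for all $j$. Then (20) shows that the positive sequence $M_j$ increases. This contradicts $M_j\to0$. □

**Theorem 2.** *Let Assumption 1 hold with $\deg f\le6$. Then every exact run satisfies $\liminf\|g_k\|=0$. In particular, this holds for PRP with global minimization on each ray.*

*Proof.* Suppose not, and apply Lemma 2 with $q=3$. Call $j\ge1$ a *reversal* if $\epsilon_j=-\epsilon_{j-1}$. By parts (ii) and (v),

$$C_jG_j^TG_{j-1}=\begin{cases}M_j+M_{j-1}&\text{at a reversal},\\ M_j-M_{j-1}&\text{otherwise}.\end{cases}\tag{21}$$

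With the Cauchy–Schwarz inequality, this shows that every reversal satisfies

$$G_j^TG_{j-1}>\|G_j\|^2,\qquad\|G_j\|<\|G_{j-1}\|,\qquad C_{j-1}\|G_{j-1}\|\le C_j\|G_j\|.\tag{22}$$

The sequence $z_j$ cannot eventually alternate between two values, because $\|G_j\|$ would then be both periodic and strictly decreasing. It therefore visits three values $\zeta_1<\zeta_2<\zeta_3$ infinitely often, and (15) applies.

Let $A$, $B$, and $E$ be the gradients at these three points, and put $a=\zeta_2-\zeta_1$ and $b=\zeta_3-\zeta_2$. After reversing $u$ if necessary, assume that $\|A\|\le\|E\|$.

Every arrival at $\zeta_1$ or $\zeta_3$ is a reversal. By (22), no step goes from $\zeta_1$ to $\zeta_3$. Hence $\zeta_3$ is entered from $\zeta_2$, which gives $B^TE>0$ and $\|B\|>\|E\|\ge\|A\|$. In particular, no reversal occurs at $\zeta_2$. From its first visit to $\zeta_1$ onward, the sequence is therefore a concatenation of

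$$\text{short blocks }(\zeta_1,\zeta_2,\zeta_3)\qquad\text{and}\qquad\text{long blocks }(\zeta_1,\zeta_2,\zeta_3,\zeta_2).$$

All corresponding $D_j$ are finite by (15). When considering one block, we shift indices so that it starts at $0$. Note that $C_2A^TE\le M_2$. For a short block, (15) gives

$$D_0+D_1+D_2=-aC_1A^TB+(a+b)C_2A^TE.\tag{23}$$

*Case 1: a long block occurs.* Then $\zeta_1$ is entered from $\zeta_2$ at least once, so $A^TB>\|A\|^2$.

For a short block, (15) and (21) give

$$D_1+D_2+D_3=b(M_1+M_2)+aC_3A^TB.$$

By (22), $C_3A^TB\ge C_3\|A\|^2\ge C_2A^TE$. Subtracting (23) yields $D_3-D_0\ge bM_1$.

For a long block, we similarly have

$$\begin{aligned}D_0+\dots+D_3&=-aC_1A^TB+(a+b)C_2A^TE+aC_3A^TB,\\ D_1+\dots+D_4&=b(M_1+M_2)+a(M_3+M_4).\end{aligned}$$

Here $C_3A^TB\le M_4$ by (22), and $M_3=M_2+C_3B^TE\ge M_2$ by (21). Hence $D_4-D_0\ge bM_1$.

In this case, let $W_l$ be the value of $D_0$ in the $l$th block.

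*Case 2: all blocks are short.* By (22), $C_1\|B\|\le C_2\|E\|\le C_3\|A\|$. The right side of (23) is therefore at most $aM_3+(a+b)M_2$. On the other hand,

$$D_2+D_3+D_4=(a+b)(M_2+M_3)+bC_4B^TE.$$

Hence $(D_3+D_4)-(D_0+D_1)\ge bM_3$. In this case, let $W_l$ be the value of $D_0+D_1$ in the $l$th block.

In both cases, the ratios $C_{j+1}/C_j=\|G_j\|^2/|G_{j+1}^TY_j|$ take finitely many values. Let $C^{(l)}$ be the value of $C_j$ at the start of block $l$. The estimates above and (15) give constants $\kappa_1,\kappa_2>0$ such that

$$W_{l+1}-W_l\ge\kappa_1C^{(l)}>0,\qquad0\le W_l\le\kappa_2C^{(l)}.$$

Thus $W_2>0$ and $W_{l+1}\ge(1+\kappa_1/\kappa_2)W_l$. This contradicts $W_l\le\kappa_2$. □

## 4. Counterexamples

### 4.1. From a Periodic Model to a Polynomial

Write $x=(z,w)\in\mathbb R\times\mathbb R^{n-1}$. Let $Z$ be a set of $q\ge2$ real numbers, and put

$$\pi(z)=\prod_{\zeta\in Z}(z-\zeta),\qquad\phi=\pi^2.$$

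The derivative $\phi'=2\pi\pi'$ has $2q-1$ simple real zeros. Choose the following data:

- a zero $\bar z_0$ of $\pi'$;
- a polynomial map $G:\mathbb R\to\mathbb R^{n-1}$ of degree at most $q$, with $G(\bar z_0)=0$ and with prescribed nonzero values on $Z$;
- points $\bar z_k\in Z$ for $k\ge1$ and numbers $\eta_k<1$ for $k\ge0$, such that $(\bar z_{k+4},\eta_{k+4})=(\bar z_k,\eta_k)$ for $k\ge1$.

Put $G_k=G(\bar z_k)$, $Y_k=G_{k+1}-G_k$, and $\bar N_k=G_{k+1}^TY_k-\theta\eta_k\|Y_k\|^2$. In this section the letters $m$ and $c$ denote signed quantities. Starting from $\bar m_0=1$, define

$$\bar h_k=\frac{\bar m_k}{1-\eta_k},\qquad\bar c_{k+1}=\frac{\bar h_k}{\bar N_k},\qquad\bar m_{k+1}=\bar c_{k+1}\|G_{k+1}\|^2-\eta_k\bar h_k.\tag{24}$$

We call the data a *model* if, for all $k\ge0$ and some $\rho\in(0,1)$,

$$\bar N_k\ne0,\qquad\eta_k\bar N_k\le0,\qquad\bar m_k(\bar z_{k+1}-\bar z_k)>0,\qquad\bar m_5=\rho^4\bar m_1.\tag{25}$$

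Then $\bar c_k$ has the sign of $\bar m_k$ for $k\ge1$. Define

$$\ell_k(z)=\sum_{j>k}\bar c_j(z-\bar z_j)G_j,\qquad V_k(\zeta)=G(\zeta)^T\ell_k(\zeta)\quad(\zeta\in Z).$$

For $k\ge1$, put $\bar f_k=V_k(\bar z_k)=V_{k-1}(\bar z_k)$. By periodicity, the quantities $\rho^{-k}\bar m_k$, $\rho^{-k}\bar c_k$, and $\rho^{-k}V_k(\zeta)$ take finitely many values, and

$$(1-\rho^4)\bar f_k=\sum_{j=k+1}^{k+3}\bar c_j(\bar z_k-\bar z_j)\,G_k^TG_j.\tag{26}$$

For $\gamma\in\mathbb R^{n-1}$, consider

$$f(z,w)=\phi(z)+\big(G(z)+\pi(z)\gamma\big)^Tw+\|w\|^4.\tag{27}$$

This polynomial has degree $2q$. It is coercive, because the absolute value of its middle term is at most $z^{2q}/2+C(1+\|w\|^2)$ for some $C$.

**Lemma 3.** *For every model and all sufficiently small $\varepsilon>0$, there are a vector $\gamma$ and an infinite sequence generated from (27) by (2), (3), and (7), with $\alpha_k>0$ and $g_{k+1}^Ts_k=\eta_ks_k^Ty_k$. Uniformly in $k$,*

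$$\begin{gathered}x_k=(\bar z_k,0)+O(\varepsilon\rho^k),\qquad g_k=(0,G_k)+O(\varepsilon\rho^k),\\ -g_k^Ts_k=\varepsilon\bar m_k(\bar z_{k+1}-\bar z_k)(1+O(\varepsilon)),\\ f_k=\varepsilon\bar f_k+O(\varepsilon^2\rho^k)\quad(k\ge1).\end{gathered}\tag{28}$$

*The $k$th search line is the graph of an affine function $w(z)$ whose coefficients differ from those of $\varepsilon\ell_k$ by $O(\varepsilon^2\rho^k)$. In particular, $\inf\|g_k\|>0$.*

*Proof.* Let $\mathcal K$ be the set of all $(\gamma,(z_k,w_k,p_k)_{k\ge0})$, with $p_k\in\mathbb R^{n-1}$, such that

$$\|w_k\|,\ \|p_k\|\le R_1\varepsilon\rho^k,\qquad|z_k-\bar z_k|\le R_2\varepsilon\rho^k,\qquad\|\gamma\|\le R_3\varepsilon.$$

The constants $R_i$ are chosen below. The set $\mathcal K$ is convex and compact in the product topology. Implied constants may depend on the model and the $R_i$, but not on $k$, $\varepsilon$, or the element of $\mathcal K$.

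Given an element of $\mathcal K$, put $x_k=(z_k,w_k)$ and $g_k=\nabla f(x_k)=(\xi_k,v_k)$. Then

$$\begin{aligned}\xi_k&=\phi''(\bar z_k)(z_k-\bar z_k)+G'(\bar z_k)^Tw_k+O(\varepsilon^2\rho^k),\\ v_k&=G_k+O(\varepsilon\rho^k),\\ v_0&=G'(\bar z_0)(z_0-\bar z_0)+\pi(\bar z_0)\gamma+O(\varepsilon^2).\end{aligned}\tag{29}$$

Define $N_k$ as in (11), using the prescribed $\eta_k$. Thus $N_k=\bar N_k+O(\varepsilon\rho^k)$. Put $r_{k+1}=v_{k+1}-\xi_{k+1}p_k$ and $m_0=\varepsilon$, and define

$$h_k=\frac{m_k}{1-\eta_k},\qquad c_{k+1}=\frac{h_k}{N_k-h_k\xi_{k+1}},\qquad m_{k+1}=c_{k+1}v_{k+1}^Tr_{k+1}-\eta_kh_k.\tag{30}$$

As long as $|m_k|\le1$, comparison with (24) gives

$$\frac{m_{k+1}}{m_k}=\frac{\bar m_{k+1}}{\bar m_k}\big(1+O(\varepsilon\rho^k)\big).$$

These errors are summable. For small $\varepsilon$, induction therefore shows that (30) is well defined, and that $m_k$, $h_k$, and $c_{k+1}$ equal $\varepsilon(1+O(\varepsilon))$ times their barred counterparts.

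Introduce the residuals

$$E_0=\xi_0+v_0^Tp_0+m_0,\qquad E_{k+1}=\xi_{k+1}+v_{k+1}^Tp_k-\eta_kh_k,$$

and define a map on $\mathcal K$ by

$$\begin{aligned}p_k^+&=\sum_{j>k}c_jr_j,& w_k^+&=-\sum_{j\ge k}(z_{j+1}-z_j)p_j^+,\\ z_k^+&=z_k-\frac{E_k}{\phi''(\bar z_k)},&\gamma^+&=\gamma-\frac{v_0-\xi_0p_0}{\pi(\bar z_0)}.\end{aligned}$$

Since $\ell_{j+1}(\bar z_{j+1})-\ell_j(\bar z_j)=(\bar z_{j+1}-\bar z_j)\ell_j'$, we have

$$p_k^+=\varepsilon\ell_k'+O(\varepsilon^2\rho^k),\qquad w_k^+=\varepsilon\ell_k(\bar z_k)+O(\varepsilon^2\rho^k).\tag{31}$$

By (29) and (31), there is a constant $\kappa>0$, depending only on the model, such that

$$\begin{aligned}\|p_k^+\|,\ \|w_k^+\|&\le(\kappa+O(\varepsilon))\,\varepsilon\rho^k,\\ |z_k^+-\bar z_k|&\le(\kappa(1+R_1)+O(\varepsilon))\,\varepsilon\rho^k,\\ \|\gamma^+\|&\le(\kappa R_2+O(\varepsilon))\,\varepsilon.\end{aligned}$$

Choose $R_1=2\kappa$, $R_2=2\kappa(1+R_1)$, and $R_3=2\kappa R_2$. For small $\varepsilon$, the map sends $\mathcal K$ into itself. It is continuous because the series converge uniformly. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point. Take such a point.

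Put $\hat d_k=(1,p_k)$. The fixed-point equations give

$$s_k=(z_{k+1}-z_k)\hat d_k,\qquad p_{k+1}=p_k-c_{k+1}r_{k+1},\qquad g_0=\xi_0\hat d_0,\qquad E_k=0.$$

Together with (30), they imply

$$g_{k+1}^T\hat d_k=\eta_kh_k,\qquad-g_k^T\hat d_k=m_k,\qquad y_k^T\hat d_k=h_k.$$

Set $d_0=-g_0$, which is a positive multiple of $\hat d_0$, and set $d_k=\hat d_k/c_k$ for $k\ge1$. The signs in (25) give $s_k=\alpha_kd_k$ with $\alpha_k>0$, and $s_k^Ty_k>0$. Moreover,

$$d_{k+1}+g_{k+1}=\Big(\frac1{c_{k+1}}+\xi_{k+1}\Big)\hat d_k=\frac{N_k}{h_k}\hat d_k=\frac{N_k}{d_k^Ty_k}d_k.$$

This is (3) with $t_k=\theta\|y_k\|^2/s_k^Ty_k$.

It remains to check (7). If $\eta_k=0$, the value of $t_k$ is immaterial. Otherwise, (6) gives

$$\tau_ks_k^Ty_k\le s_k^Ty_k+\max\{0,g_{k+1}^Ty_k/\eta_k\}=\max\{0,G_{k+1}^TY_k/\eta_k\}+O(\varepsilon).$$

By (25), the last maximum is strictly less than $\theta\|Y_k\|^2$. For small $\varepsilon$, the second term therefore attains the maximum in (7) for all such $k$. The stated estimates follow from (27) and (29)–(31). □

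**Remark 2.** For $k\ge1$, define the Armijo ratios of a model by

$$Q_k=\frac{\bar f_k-\bar f_{k+1}}{\bar m_k(\bar z_{k+1}-\bar z_k)}.$$

Suppose that $Q_k>\delta$ for $k\ge1$, and that $|\eta_k|/(1-\eta_k)\le\sigma_0$ for $k\ge0$. Then the sequence in Lemma 3 satisfies (10) for small $\varepsilon$. The curvature condition follows from (13), and the decrease condition for $k\ge1$ follows from (28). For $k=0$, we have $f_0-f_1\to\phi(\bar z_0)>0$ and $g_0^Ts_0\to0$ as $\varepsilon\to0$.

### 4.2. Wolfe Steps and Degree Six

**Theorem 3.** *Fix any $\theta>1/4$, any admissible $\delta,\delta_1,\sigma$, and any $\sigma_0\in(0,\sigma-\delta_1]$. There are a coercive polynomial of degree six on $\mathbb R^3$ and a Wolfe run on it that satisfies (10) and has $\inf\|g_k\|>0$.*

*Proof.* Since $\delta<1/2$, we can choose $\lambda_*\in(0,1)$ with $\lambda_*/(1+\lambda_*)>\delta$. For large $\Gamma$, take

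$$Z=\{-1,0,1\},\qquad\bar z_0=-1/\sqrt3,\qquad(\bar z_1,\bar z_2,\bar z_3,\bar z_4)=(0,1,0,-1),$$

$$G(\pm1)=(1,0),\qquad G(0)=(1,\Gamma),\qquad\eta_k=(-1)^{k+1}\eta,\qquad\eta=\frac1{\theta\lambda_*\Gamma^2}.$$

Then

$$\bar N_0=(1+\theta\eta)(1+\Gamma^2),\qquad\bar N_k=\begin{cases}-1/\lambda_*,&k\text{ odd},\\(1+\theta\eta)\Gamma^2,&k\ge2\text{ even}.\end{cases}$$

Thus $\eta_k\bar N_k<0$, and $\bar m_k$ changes sign exactly on arrival at $\pm1$. By (24), there is $\lambda>0$ with $\bar m_{k+2}=-\lambda\bar m_k$ for $k\ge1$ and $\bar c_{k+2}=-\lambda\bar c_k$ for $k\ge2$. As $\Gamma\to\infty$,

$$\lambda\to\lambda_*,\qquad\bar m_1\to1,\qquad\bar m_2\to-\lambda_*,\qquad\bar c_2\to-\lambda_*,\qquad\bar c_3\to0.$$

For large $\Gamma$, the data are therefore a model with $\rho^2=\lambda$.

The values of $G$ at distinct points of $Z$ have inner product one, so (26) gives

$$(1-\lambda^2)\bar f_1=-\bar c_2+\bar c_4\to\lambda_*+\lambda_*^2,\qquad(1-\lambda^2)\bar f_2=\bar c_3+2\bar c_4+\bar c_5\to2\lambda_*^2.$$

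By symmetry, $\bar f_{k+2}=\lambda\bar f_k$ and $Q_{k+2}=Q_k$. Hence both $Q_1$ and $Q_2$ tend to $\lambda_*/(1+\lambda_*)>\delta$. Since also $\eta\to0$, Lemma 3 and Remark 2 apply once $\Gamma$ is fixed sufficiently large. □

**Remark 3.** Theorem 1 needs some upper bound on $\theta$. Choose $K,\lambda_*\in(0,1)$ with $K\lambda_*/(1+\lambda_*)>\delta$. Take $Z=\{\pm1\}$, $\bar z_0=0$, and $\bar z_k=(-1)^{k+1}$ for $k\ge1$. Let $G(\pm1)\in\mathbb R^2$ be unit vectors with inner product $K$, and put

$$\eta_k=\frac T\theta,\qquad T=\frac12+\frac1{2\lambda_*(1-K)}>1.$$

Then $\bar N_0=1-T<0$. For $k\ge1$, we have $\bar N_k=-1/\lambda_*$ and $\bar m_{k+1}=-\lambda\bar m_k$, where $\lambda=(\lambda_*+T/\theta)/(1-T/\theta)$. For large $\theta$ this is a model, with $\bar f_k=2K|\bar c_{k+1}|/(1-\lambda^2)$. As $\theta\to\infty$, $Q_k\to K\lambda_*/(1+\lambda_*)$ and $\eta_k\to0$. So for fixed line search constants and all sufficiently large $\theta$, a Wolfe run can fail on a coercive quartic.

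### 4.3. Exact Steps and Degree Eight

**Theorem 4.** *(i) There are a coercive polynomial of degree eight on $\mathbb R^3$ and a run with $\inf\|g_k\|>0$ in which every $\alpha_k$ is the unique global minimizer of $f(x_k+\alpha d_k)$ over $\alpha\ge0$.*

*(ii) For all admissible $\delta,\delta_1,\sigma$, there are a coercive polynomial of degree eight on $\mathbb R^3$ and an exact Wolfe run with $\inf\|g_k\|>0$.*

*Both runs are also runs of HS, of PRP, and of the DL method with arbitrary parameters $t_k$.*

*Proof.* Let $a=9/10$, $\lambda_*\in(0,1)$, and $b=1+1/\lambda_*$. The number $e$ will be chosen below. Take $\eta_k=0$ and

$$Z=\{\pm a,\pm1\},\qquad\bar z_0=0,\qquad(\bar z_1,\bar z_2,\bar z_3,\bar z_4)=(a,1,-a,-1),$$

$$G(\pm a)=\Big(\frac{b+e}2,\ \pm\Gamma\Big),\qquad G(\pm1)=\Big(1,\ \pm\frac{b-e}{2\Gamma}\Big).$$

Thus $G(a)^TG(1)=b$ and $G(a)^TG(-1)=e$. Put $P=\|G(a)\|^2$ and $S=\|G(1)\|^2$. Then $\bar N_0=P$, $\bar N_k=S-b$ for odd $k$, and $\bar N_k=P-e$ for even $k\ge2$. By (24),

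$$\bar c_1=\frac1P,\qquad\bar m_1=1,\qquad\bar c_2=-\frac1{b-S},\qquad\bar m_2=S\bar c_2,$$

$$\bar c_{k+2}=-\lambda\bar c_k\quad(k\ge1),\qquad\lambda=\frac{PS}{(P-e)(b-S)}.$$

All limits below are for $\Gamma\to\infty$, and they are uniform for $e$ in a bounded interval. We have $P\to\infty$, $S\to1$, $\bar c_2\to-\lambda_*$, and $\lambda\to\lambda_*$. Hence the data are a model with $\rho^2=\lambda$ for large $\Gamma$. Symmetry gives

$$V_{k+2}(-\zeta)=\lambda V_k(\zeta)\qquad(k\ge0),\tag{32}$$

so $\bar f_{k+2}=\lambda\bar f_k$. By (26),

$$\begin{aligned}(1-\lambda^2)\bar f_1&=-\bar c_2(1-a)b+2a\bar c_3G(a)^TG(-a)+\bar c_4(1+a)e\\&\to(1+\lambda_*)(1-a)+2a\lambda_*+\lambda_*^2(1+a)e,\\ (1-\lambda^2)\bar f_2&=\bar c_3(1+a)e+2\bar c_4G(1)^TG(-1)+\bar c_5(1-a)b\to2\lambda_*^2.\end{aligned}\tag{33}$$

In particular, $D=\bar f_1-\bar f_2$ tends to a nonconstant affine function of $e$.

For (ii), choose $\lambda_*$ with $\lambda_*/(1+\lambda_*)>\delta$, and choose $e$ so that $D\to(1-a)\lambda_*/(1+\lambda_*)$. Then

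$$\bar f_2-\bar f_3=(1-\lambda)\bar f_2-\lambda D\to\frac{(1+a)\lambda_*^2}{1+\lambda_*}.$$

Both $Q_1$ and $Q_2$ tend to $\lambda_*/(1+\lambda_*)$, and $Q_{k+2}=Q_k$. Lemma 3 and Remark 2 prove (ii).

For (i), take $\lambda_*=1/2$, so that $b=3$. By (33), $D\to(22+19e)/30$. For large $\Gamma$, the intermediate value theorem gives $e\in[-2,0]$ such that

$$D=\frac{(1-a)b}{2P}>0.\tag{34}$$

With this choice, $\bar f_1$ and $\bar f_2$ tend to $2/3$, and $\bar f_3$ tends to $1/3$.

We claim that $\bar z_{k+1}$ is the unique minimizer of $V_k$ among the points of $Z$ on the closed ray from $\bar z_k$ through $\bar z_{k+1}$. For $k=1$, these points are $a$ and $1$, and $V_1(a)-V_1(1)=D>0$. For $k=2$, all four points occur. We have $V_2(-a)=\bar f_3\to1/3$, whereas

$$\begin{aligned}V_2(1)&=\bar f_2\to2/3,\\ V_2(a)&=\bar f_1+\bar c_2(1-a)b\to31/60,\\ V_2(-1)&=\bar f_4-\bar c_3(1-a)b=\bar f_3+\lambda D>\bar f_3.\end{aligned}$$

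The last equality uses (34). This proves the claim for $k=1,2$ when $\Gamma$ is large, and (32) gives it for every other $k\ge0$.

Fix such a $\Gamma$ and apply Lemma 3. On the $k$th search line, $f$ equals $\phi(z)$ plus a polynomial of degree at most five with coefficients $O(\varepsilon\rho^k)$. Since $\phi'$ has seven simple real zeros, this restriction has exactly four local minimizers when $\varepsilon$ is small. There is one within $O(\varepsilon\rho^k)$ of each $\zeta\in Z$, and its value is

$$\varepsilon V_k(\zeta)+O(\varepsilon^2\rho^k).$$

The point $x_{k+1}$ is stationary on the line, so it is the local minimizer near $\bar z_{k+1}$. Because $f$ is coercive and $d_k$ is a descent direction, the minimum over the ray is attained at one of the local minimizers on that ray. The gaps in the claim are at least a fixed positive multiple of $\rho^k$. For small $\varepsilon$, the point $x_{k+1}$ is therefore the unique global minimizer on the ray, for every $k$. □

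**Remark 4.** In four variables, part (i) also holds for minimization over all $\alpha\in\mathbb R$. Append the component $\Gamma$ to $G(\pm a)$ and the component $0$ to $G(\pm1)$. The term $2a\lambda_*$ disappears from (33), so $D\to(19e-14)/30$, and (34) has a solution $e\in[0,1]$ tending to $14/19$. Only two further comparisons are needed:

$$V_1(-a)=\bar f_3-\bar c_2(1+a)e\to\frac{31}{30},\qquad V_1(-1)=V_2(-1)-2\bar c_2G(1)^TG(-1)\to\frac43.$$

Both limits exceed $\lim V_1(1)=2/3$.

Every example above extends to higher dimensions: add the squares of the new variables to $f$, and start those variables at zero.

## 5. Conclusion

For $1/4<\theta\le5$, the boundedness hypothesis (4) of [9] is unnecessary on quartics with a bounded level set. For no admissible choice of constants can it be omitted on sextics. Enforcing it by clipping $t_k$ at $H$ does not ensure convergence either, since the runs in Theorem 4 do not depend on $t_k$. In all our examples $\|s_k\|$ stays away from zero. The square summability of the steps, which is used in the proof of Theorem 2 of [9], is therefore not a consequence of the line search, sufficient descent, and the assumptions on $f$.

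With exact steps, the threshold rises from degree six to degree eight. Theorem 3 shows that no fixed positive strong Wolfe tolerance recovers this gain.

The Wolfe counterexamples exhibit admissible steps, and a particular line search routine need not select them. We have not determined the least degrees in two variables, or the largest $\theta$ for which Theorem 1 holds.
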